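# Criteria for Hölder continuity of the generalized $(f,\lambda)$-projection on closed sets in $q$-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S$ be any closed set in a $q$-uniformly convex, possibly nonsmooth, Banach space $X$, and let $f$ be proper, lower semicontinuous and bounded below on $S$. We show, in two situations, that the generalized $(f,\lambda)$-projection is single-valued and locally Hölder of order $1/(q-1)$ on an open set if and only if the $V$-Moreau envelope is Fréchet subdifferentiable there. If $X$ is separable, this holds for all but countably many $\lambda$, with no further assumption on $f$ or $S$. Without separability, it holds whenever $f$ locally satisfies a $V$-prox-regularity inequality with bounded slopes and a constant $r>\lambda$. For uniformly $V$-prox-regular data with bounded slopes and a Fréchet smooth norm, we also extend Bounkhel's Hölder estimate to a larger range of $\lambda$ and a larger domain. The range, and the sublevel set of the envelope obtained in Hilbert spaces, are optimal in the Euclidean plane.

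**Keywords:** $V$-Moreau envelope; generalized $(f,\lambda)$-projection; Hölder continuity; $q$-uniformly convex spaces; $V$-prox-regularity

**Mathematics Subject Classification:** 41A65, 49J52, 49J53

## 1. Introduction and preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space. The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B_*$, and $B(x,\delta)$ is an open ball. Put $h=\frac12\|\cdot\|^2$. The duality mapping $J=\partial h$ may be set-valued, and $J^*$ is its analogue on $X^*$. The functional $V(x^*,y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2$ satisfies, for $j\in Jx$ and $j'\in Jy$,
$$\tfrac12V(j,y)=h(y)-h(x)-\langle j,y-x\rangle,\qquad V(j,y)+V(j',x)=2\langle j-j',x-y\rangle.\tag{1.1}$$

**Definition 1.1.** Let $S\subset X$ be closed, let $f:S\to\mathbb R\cup\{\infty\}$ be proper and lower semicontinuous (l.s.c.), and let $\lambda>0$. Set $G_\lambda(x^*,y)=f(y)+\frac1{2\lambda}V(x^*,y)$. The *$V$-Moreau envelope* and the *generalized $(f,\lambda)$-projection* of [6, 7] are
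$$e_\lambda(x^*)=e^V_{\lambda,S}f(x^*)=\inf_{y\in S}G_\lambda(x^*,y),\qquad \pi_\lambda(x^*)=\pi_S^{f,\lambda}(x^*)=\operatorname*{argmin}_{y\in S}G_\lambda(x^*,y).$$
For $f=0$ we write $\pi_S$. We call $\lambda$ *admissible* if $\lambda f+h\ge a\|\cdot\|^2-b$ on $S$ for some $a,b>0$.

When $f$ is bounded below, every $\lambda>0$ is admissible.

The space $X$ has the *Kadec property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. It is *$q$-uniformly convex*, $q\ge2$, if for some $c_0>0$ all unit vectors satisfy $\|u+v\|\le2-2c_0\|u-v\|^q$. In that case it is reflexive, strictly convex and has the Kadec property. Two standard facts will be used often.

**Proposition 1.1.**

1) *If $X$ is $q$-uniformly convex and $M>0$, there is $K_M>0$ such that $V(j,y)\ge K_M\|x-y\|^q$ for $x,y\in M\mathbb B$ and $j\in Jx$. In a Hilbert space one may take $q=2$ and $K_M=1$.*
2) *Let $X$ be reflexive and strictly convex with the Kadec property. Let $g$ be proper, l.s.c. and convex, and let $\epsilon>0$. Then $g+\epsilon h-x^*$ has the unique minimizer $(\epsilon J+\partial g)^{-1}(x^*)$. Every minimizing sequence converges to it, and it depends continuously on $x^*$.*

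*Proof.* 1) Write $x=\alpha u$ and $y=\beta v$ with unit vectors $u,v$ and $\alpha,\beta\ge0$. Since $\langle j,v\rangle\le\alpha(\|u+v\|-1)$, we have $V(j,y)\ge(\alpha-\beta)^2+4c_0\alpha\beta\|u-v\|^q$. Combine this with $\|x-y\|\le|\alpha-\beta|+\min(\alpha,\beta)\|u-v\|$.

2) By coercivity and strict convexity, a minimizing sequence $y_n$ converges weakly to the unique minimizer $y$. Both $g$ and $h$ are weakly l.s.c., so $h(y_n)\to h(y)$, and hence $y_n\to y$. If $x_n^*\to x^*$, the corresponding minimizers are bounded and so form a minimizing sequence for $x^*$. □

**Definition 1.2.**

1) The *$V$-proximal normal cone* $N^\pi(S;x)$, for smooth $X$, consists of those $n\in X^*$ for which some $\sigma>0$ gives $\langle n,y-x\rangle\le\sigma V(Jx,y)$ for all $y\in S$ near $x$. The Fréchet subdifferential and normal cone are denoted by $\partial^F$ and $N^F$.
2) Let $L\ge0$ and $r\in(0,\infty]$. We call $f$ *$(L,r)$-supported* on $A\subset S$ if it is finite on $A$ and for every $x\in A$ there are $v\in L\mathbb B_*$ and $j\in Jx$ with
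$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac1{2r}V(j,y)\qquad\forall y\in A.\tag{1.2}$$
3) Condition $(H_\lambda)$ holds if every point of $S$ is the center of an open ball $W$ such that $f$ is $(L,r)$-supported on $S\cap W$, for some $L$ and some $r>\lambda$ depending on the point.

Condition $(H_\lambda)$ does not restrict $S$. On every closed set it holds for $f=0$, and for $f=c-h/r$ with $c$ continuous and convex on $X$ and $r>\lambda$.

The closest earlier results fall into three cases.

**Case 1.** For a Hilbert space and $f=0$, $\pi_\lambda$ is the metric projection. Poliquin, Rockafellar and Thibault [15] proved that its continuity near a point of $S$ is equivalent to its Lipschitz continuity there and to prox-regularity. Bernard, Thibault and Zlateva [5] extended this theory to spaces whose moduli of convexity and smoothness have power type. Lê and Tapia-García [13] obtained a related gain of regularity for eikonal equations.

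**Case 2.** For a Banach space and $f=0$, $\pi_\lambda$ is Alber's generalized projection [1]. Bounkhel and Bachar [8, Theorem 4.4] proved its Hölder continuity near uniformly $V$-prox-regular sets, again assuming that both moduli have power type.

**Case 3.** For $f\ne0$, Laude, Ochs and Cremers [12] studied Bregman proximal mappings of prox-regular functions in finite dimensions. Bačák and Kohlenbach [3] treated proximal mappings of convex functions without smoothness of the norm. Our starting point is Bounkhel's theorem [7, Theorem 3.3]. It assumes that:

- $X$ is $q$-uniformly convex and $p$-uniformly smooth;
- $f$ and $S$ are uniformly $V$-prox-regular, with constants $r_1$ and $r_2$;
- $f$ is locally $L$-Lipschitz, is bounded below and attains its minimum on $S$;
- $\lambda<\min\{r_2/(8L),r_1/2\}$.

Its conclusion is that $\pi_\lambda$ is single-valued and Hölder of order $1/(q-1)$ on a bounded part of a low sublevel set of $e_\lambda$.

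Our main result, Theorem 3.1, gives necessary and sufficient conditions for local Hölder continuity of this order on an arbitrary open set. In particular, continuity implies it. The space need only be $q$-uniformly convex and $S$ need only be closed. The theorem applies to every admissible $\lambda$ satisfying $(H_\lambda)$. If $X$ is separable, it applies to all but countably many admissible $\lambda$, whatever $f$ is. Example 3.1 shows that neither the exceptions nor separability can be dropped from the latter statement.

Theorem 3.2 returns to prox-regular data and contains [7, Theorem 3.3]. It replaces uniform smoothness by Fréchet smoothness, needs neither a lower bound nor a minimizer of $f$, and covers the range $\lambda(1/r_1+L/r_2)<1$. This range is optimal in the sense of Example 3.2.

We work with the convex conjugate introduced for metric projections by Asplund [2]. The main step, Theorem 2.1, identifies $\pi_\lambda$ locally with the resolvent of a convex function. For Ekeland's principle, the convex sum rule and Asplund spaces we refer to [14].

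## 2. Main results on the $V$-Moreau envelope $e^V_{\lambda,S}f$

In this section $X$ is reflexive and strictly convex with the Kadec property, and $\lambda$ is admissible. Then $\frac12\|\cdot\|^2$ is $C^1$ on $X^*$, with derivative $J^*$.

Let $\phi_\lambda=\lambda f+h$ on $S$ and $\phi_\lambda=\infty$ elsewhere. Let $\Phi_\lambda=\phi_\lambda^*$ be its conjugate and $\bar\phi_\lambda=\phi_\lambda^{**}$ its closed convex hull. We omit the index when $\lambda$ is fixed. We have $\lambda e_\lambda=\frac12\|\cdot\|^2-\Phi$, and for $y\in S$ we put
$$E(x^*,y)=\phi(y)+\Phi(x^*)-\langle x^*,y\rangle=\lambda\,[G_\lambda(x^*,y)-e_\lambda(x^*)]\ge0 .$$
The *singular set* $\Sigma_\lambda$ consists of the points at which $\pi_\lambda$ is empty or $e_\lambda$ is not Gâteaux differentiable. The next proposition collects essentially known facts; compare [2] and [7, Section 2].

**Proposition 2.1.**

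1) *$\Phi$ is Lipschitz on bounded sets. For $x^*$ in a bounded set and fixed $C$, the sets $\{E(x^*,\cdot)\le C\}$ are uniformly bounded. If $x_n^*\to x^*$ and $x_n\in\pi_\lambda(x_n^*)$, then $E(x^*,x_n)\to0$. The graph of $\pi_\lambda$ is closed.*
2) *$\partial\Phi(x^*)=\operatorname{argmin}(\bar\phi-x^*)$ and $\pi_\lambda(x^*)=\{x\in\partial\Phi(x^*):\bar\phi(x)=\phi(x)\}$. Moreover, $x^*\notin\Sigma_\lambda$ if and only if $\partial\Phi(x^*)$ and $\pi_\lambda(x^*)$ are the same singleton.*
3) *If $\partial^Fe_\lambda(x^*)\ne\emptyset$, then $x^*\notin\Sigma_\lambda$, and $E(x^*,y_n)\to0$ implies $y_n\to\pi_\lambda(x^*)$. Such points $x^*$ are dense in $X^*$.*
4) *Let $P$ be a selection of $\pi_\lambda$ on an open set $U$. If $P$ is weakly continuous along line segments, then $U\cap\Sigma_\lambda=\emptyset$. If $P$ is norm continuous, then $e_\lambda$ is $C^1$ on $U$ and $\nabla e_\lambda=(J^*-P)/\lambda$.*

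*Proof.* Part 1) follows from the quadratic lower bound on $\phi$ and its lower semicontinuity. Part 2) follows from Fenchel's equality, because a continuous convex function is Gâteaux differentiable exactly where its subdifferential is a singleton.

In 3), the convex function $\Phi$ has a Fréchet supergradient at $x^*$, so it has a Fréchet derivative $x$ there. For all $u^*\in X^*$,
$$\langle u^*,y_n-x\rangle\le E(x^*,y_n)+\Phi(x^*+u^*)-\Phi(x^*)-\langle u^*,x\rangle .$$
Take the supremum over $\|u^*\|=t$, then let $n\to\infty$ and $t\to0$. This gives $y_n\to x$, and $x\in\pi_\lambda(x^*)$ by lower semicontinuity. Density holds because $X^*$ is an Asplund space.

Part 4) follows from
$$0\le\Phi(x^*+u^*)-\Phi(x^*)-\langle u^*,P(x^*)\rangle\le\langle u^*,P(x^*+u^*)-P(x^*)\rangle.\qquad\square$$

**Definition 2.1.** We say that $\pi_\lambda$ is *representable* at $x_0^*$ with constant $\epsilon>0$ if there are an open neighborhood $N$ of $x_0^*$, an open set $W\subset X$ and a proper l.s.c. convex function $g$ such that:

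- $g+\epsilon h\le\phi_\lambda$ on $W$;
- for each $x^*\in N$, the point $y=(\epsilon J+\partial g)^{-1}(x^*)$ satisfies $y\in W$, $(g+\epsilon h)(y)=\phi_\lambda(y)$ and $\pi_\lambda(x^*)=\{y\}$.

An admissible $\lambda$ is *regular* if $\pi_\lambda$ is representable at every point outside the closure of $\Sigma_\lambda$.

**Theorem 2.1.** *Let $X$ be reflexive and strictly convex with the Kadec property.*

1) *Every admissible $\lambda$ satisfying $(H_\lambda)$ is regular. More precisely, suppose that $B(x_0^*,\delta)\cap\Sigma_\lambda=\emptyset$. Let $W$ be an open ball centered at $x_0=\pi_\lambda(x_0^*)$ such that $f$ is $(L,r)$-supported on $S\cap W$ with $r>\lambda$. Then $\pi_\lambda$ is representable at $x_0^*$, with this $W$, whenever*
$$0<\epsilon<\Big(1-\frac\lambda r\Big)\frac{\delta}{\delta+R},\qquad R=\lambda L+\sup_{j\in J(W)}\|x_0^*-j\|.\tag{2.1}$$
2) *If $X$ is separable, then for every closed $S$ and every proper l.s.c. $f$, all but countably many admissible $\lambda$ are regular.*

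*Proof.* **(1)** Put $\kappa=1-\lambda/r$ and write $\epsilon=\kappa t/(1+t)$. Condition (2.1) means that $t>0$ and $tR<\delta$.

**Step 1. A convex model.** For $x\in S\cap W$ take $v_x,j_x$ as in (1.2), and define on $X$
$$c(y)=\sup_{x\in S\cap W}\Big\{f(x)+\tfrac1rh(x)+\big\langle v_x+\tfrac1rj_x,\,y-x\big\rangle\Big\},\qquad k=\lambda c+\kappa h .$$
By (1.1) and (1.2), $c=f+h/r$ on $S\cap W$. The slopes are bounded, so $c$ is a Lipschitz convex function on $X$. Thus $k$ is convex and continuous, and $k=\phi$ on $S\cap W$.

Let $R_0=R-\lambda L$. The function $c-x_0^*/r$ is $(L+R_0/r)$-Lipschitz, and $h-x_0^*$ is $R_0$-Lipschitz on $W$. Since $k-x_0^*=\lambda(c-x_0^*/r)+\kappa(h-x_0^*)$, we get
$$\|\xi-x_0^*\|\le R\qquad\forall y\in W,\ \xi\in\partial k(y).\tag{2.2}$$

For $s>0$, let $y(s,x^*)$ be the unique minimizer of
$$F_{s,x^*}=(\bar\phi-x^*)+s(k-x^*).$$
These minimizers are locally bounded in $(s,x^*)$. A small change of $(s,x^*)$ adds to $F_{s,x^*}$ a function that is uniformly small on bounded sets. By Proposition 1.1(2), $y(s,x^*)$ is therefore jointly continuous.

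**Step 2. Inside $W$ the minimizer does not depend on $s$.** Let
$$N_0=\{x^*:(1+t)\|x^*-x_0^*\|+tR<\delta\}.$$
Fix $x^*\in N_0$ and put $I(x^*)=\{s\in(0,t]:y(s,x^*)\in W\}$. Take $s\in I(x^*)$ and $y=y(s,x^*)$. The sum rule gives $\xi\in\partial k(y)$ with
$$u^*:=x^*+s(x^*-\xi)\in\partial\bar\phi(y).$$
By (2.2), $\|u^*-x_0^*\|<\delta$, so $y\in\partial\Phi(u^*)=\pi_\lambda(u^*)$. Hence $y\in S\cap W$ and
$$\bar\phi(y)=\phi(y)=k(y).\tag{2.3}$$
For any other $z\in S\cap W$,
$$(1+s)(\phi-x^*)(z)\ge F_{s,x^*}(z)>F_{s,x^*}(y)=(1+s)(\phi-x^*)(y).$$
So $y$ is the unique minimizer of $\phi-x^*$ on $S\cap W$, and $y(\cdot,x^*)$ is constant on $I(x^*)$.

By continuity, $I(x^*)$ is both open and closed in $(0,t]$. If it is nonempty, it equals $(0,t]$. In that case, letting $s\to0$ shows that $y$ minimizes $\bar\phi-x^*$, and therefore
$$\pi_\lambda(x^*)=\{y(t,x^*)\}.\tag{2.4}$$

**Step 3. The set $I(x_0^*)$ is nonempty.** Let $y_s=y(s,x_0^*)$. The point $x_0$ is the only minimizer of $\bar\phi-x_0^*$, and $k-x_0^*$ is coercive and bounded below. Comparing $F_{s,x_0^*}$ at $y_s$ and $x_0$ gives
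$$(k-x_0^*)(y_s)\le(k-x_0^*)(x_0),\qquad(\bar\phi-x_0^*)(y_s)\le(\bar\phi-x_0^*)(x_0)+O(s).$$
Thus $y_s$ is bounded and $y_s\rightharpoonup x_0$ as $s\to0$. The first inequality and the weak lower semicontinuity of $c$ and $h$ yield $h(y_s)\to h(x_0)$. Hence $y_s\to x_0\in W$.

By Step 2, $N=\{x^*\in N_0:y(t,x^*)\in W\}$ is an open neighborhood of $x_0^*$. Put $g=(\bar\phi+t\lambda c)/(1+t)$. Then $g+\epsilon h=(\bar\phi+tk)/(1+t)\le\phi$ on $W$, and $g+\epsilon h-x^*=F_{t,x^*}/(1+t)$. Now (2.3) and (2.4) give the representation.

**(2)** Let $B\subset X^*$ be an open ball of radius $\delta$, and let $2B$ be the concentric ball of radius $2\delta$. Suppose that $\mu$ is admissible and $2B\cap\Sigma_\mu=\emptyset$. We claim that $\pi_\lambda$ is representable throughout $B$ for all $\lambda<\mu$ close to $\mu$.

Write $\lambda=\theta\mu$ with $\frac12\le\theta<1$, so that $\phi_\lambda=\theta\phi_\mu+(1-\theta)h$. Take $g=\theta\bar\phi_\mu$, $\epsilon=1-\theta$ and $W=X$. Then $g+\epsilon h\le\phi_\lambda$. For $x^*\in B$, the minimizer $y$ of $g+\epsilon h-x^*$ is bounded independently of $x^*$ and $\theta$, because $\mu$ is admissible. We have $x^*=\theta u^*+(1-\theta)j$ with $u^*\in\partial\bar\phi_\mu(y)$ and $j\in Jy$. Consequently
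$$\|u^*-x^*\|=\tfrac{1-\theta}\theta\|x^*-j\|<\delta$$
for $\theta$ near $1$, uniformly on $B$. Then $u^*\notin\Sigma_\mu$, so $\bar\phi_\mu(y)=\phi_\mu(y)$ and $(g+\epsilon h)(y)=\phi_\lambda(y)$. It follows that $\pi_\lambda(x^*)=\{y\}$, which proves the claim.

Let $C_B$ be the set of admissible $\mu$ such that $2B\cap\Sigma_\mu=\emptyset$ and $\pi_\mu$ fails to be representable at some point of $B$. By the claim, each $\mu\in C_B$ is the right endpoint of an open interval that misses $C_B$. These intervals are pairwise disjoint, so $C_B$ is countable.

Since $X^*$ is separable, we may let $B$ range over the balls with rational radii and centers in a countable dense set. Any point outside $\overline{\Sigma_\lambda}$ lies in such a ball with $2B\cap\Sigma_\lambda=\emptyset$. Hence every admissible $\lambda\notin\bigcup_BC_B$ is regular. □

**Theorem 2.2.** *Let $X$ be as in Theorem 2.1, let $\lambda$ be regular and let $U\subset X^*$ be open. The following are equivalent:*

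1) *$e_\lambda$ is $C^1$ on $U$;*
2) *$e_\lambda$ is Fréchet subdifferentiable on $U$;*
3) *$e_\lambda$ is Gâteaux differentiable and $\pi_\lambda$ is nonempty on $U$;*
4) *$\pi_\lambda$ is single-valued and norm continuous on $U$;*
5) *$\pi_\lambda$ has a selection on $U$ that is weakly continuous along line segments;*
6) *$\pi_\lambda$ has at most one element at each point of $U$, and $U\cap\Sigma_\lambda$ contains no nonconstant continuous path.*

*Proof.* Proposition 2.1 gives (4)⇒(1)⇒(2)⇒(3) and (4)⇒(5)⇒(3). Regularity and Proposition 1.1(2) give (3)⇒(4), and (3)⇒(6) is clear. For (6)⇒(3) we use the connectedness idea of Frerking and Westphal [11] and Veselý [17].

Assume (6) and suppose that $x_0^*\in U\cap\Sigma_\lambda$. The set $F=\partial\Phi(x_0^*)$ is nonempty, bounded, closed and convex. If it is a singleton, then $\pi_\lambda(x_0^*)=\emptyset$. Otherwise it has at least two boundary points. In both cases some boundary point $x$ of $F$ is not in $\pi_\lambda(x_0^*)$.

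A reflexive space has an equivalent norm that is locally uniformly convex and Fréchet smooth [10, Chapter VII]. Its duality mapping $\tilde J$ is single-valued, continuous and injective. By Proposition 1.1(2), the maps
$$y(w)=(\tilde J+\partial\bar\phi)^{-1}(w),\qquad u(w)=w-\tilde Jy(w)$$
are continuous on $X^*$, and $y(w)\in\partial\Phi(u(w))$. At $w_0=x_0^*+\tilde Jx$ their values are $x$ and $x_0^*$.

The graph of $\pi_\lambda$ is closed. So on some ball around $w_0$ we have $u(w)\in U$ and $y(w)\notin\pi_\lambda(u(w))$, whence $u(w)\in U\cap\Sigma_\lambda$. By (6), $u\equiv x_0^*$ on this ball. Taking $w=x_0^*+\tilde Jz$ with $z$ near $x$, we find $z=y(w)\in F$. Thus $x$ is interior to $F$, a contradiction. □

For weakly l.s.c. $f$, the equivalence of (1), (2) and (4) appears in [7, Theorem 2.3].

## 3. Main results on the generalized $(f,\lambda)$-projection $\pi_S^{f,\lambda}$

From now on $X$ is $q$-uniformly convex. For admissible $\lambda$, $x\in\pi_\lambda(x^*)$, $j\in Jx$ and $y\in S$, (1.1) gives
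$$E(x^*,y)=\lambda[f(y)-f(x)]+\tfrac12V(j,y)-\langle x^*-j,y-x\rangle.\tag{3.1}$$
We say that a pair $(x^*,x)$ in the graph of $\pi_\lambda$ has *growth $\epsilon$* if, for some $j\in Jx$,
$$E(x^*,y)\ge\tfrac\epsilon2V(j,y)\qquad\forall y\in S.\tag{3.2}$$
For $0<\epsilon<1$, this is the prox-regularity inequality (1.2) on $S$ for the single slope $v=(x^*-j)/\lambda$, with $r=\lambda/(1-\epsilon)$. The next lemma isolates the monotonicity and density argument of [7].

**Lemma 3.1.** *Let $\lambda$ be admissible and $\epsilon>0$.*

1) *If $(x_1^*,x_1)$ and $(x_2^*,x_2)$ have growth $\epsilon$ and $x_1,x_2\in M\mathbb B$, then*
$$\|x_1-x_2\|\le\Big(\frac{\|x_1^*-x_2^*\|}{\epsilon K_M}\Big)^{\frac1{q-1}}.\tag{3.3}$$
2) *If all pairs in the graph of $\pi_\lambda$ over a bounded open set $N$ have growth $\epsilon$, then $N\cap\Sigma_\lambda=\emptyset$ and $\pi_\lambda$ is Hölder of order $1/(q-1)$ on $N$.*

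*Proof.* For 1), note that
$$\langle x_1^*-x_2^*,x_1-x_2\rangle=E(x_1^*,x_2)+E(x_2^*,x_1)\ge\epsilon K_M\|x_1-x_2\|^q.$$
For 2), let $x^*\in N$ and choose $x_n^*\to x^*$ and $x_n\in\pi_\lambda(x_n^*)$ by Proposition 2.1(3). By (3.3), $(x_n)$ is a Cauchy sequence, and its limit belongs to $\pi_\lambda(x^*)$. Now apply (3.3) again, together with Proposition 2.1(4). □

We can now prove the main theorem.

**Theorem 3.1.** *Let $X$ be $q$-uniformly convex, let $S\subset X$ be closed and let $f$ be proper and l.s.c. on $S$. Let $\lambda$ be regular. This includes*

- *every admissible $\lambda$ satisfying $(H_\lambda)$;*
- *all but countably many admissible $\lambda$, if $X$ is separable.*

*Then, for every open set $U\subset X^*$, conditions (1)–(6) of Theorem 2.2 are equivalent to each of the following:*

7) *$\pi_\lambda$ is single-valued and locally Hölder of order $1/(q-1)$ on $U$;*
8) *$e_\lambda$ is Fréchet differentiable on $U$, and its derivative is locally Hölder of order $1/(q-1)$;*
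9) *each point of $U$ has a neighborhood over which all pairs in the graph of $\pi_\lambda$ have a common growth $\epsilon>0$.*

*Moreover, in the setting of Theorem 2.1(1) with $W\subset M\mathbb B$, each $\epsilon$ satisfying (2.1) gives the estimate (3.3) for $x_i=\pi_\lambda(x_i^*)$ and all $x_1^*,x_2^*$ near $x_0^*$.*

*Proof.* (3)⇒(7). Fix $x_0^*\in U$ and a representation $(N,W,g,\epsilon)$ at $x_0^*$ with $N$ bounded. Choose $M$ with $\pi_\lambda(N)\subset M\mathbb B$. For $x_i^*\in N$ and $x_i=\pi_\lambda(x_i^*)$ there are $j_i\in Jx_i$ with $x_i^*-\epsilon j_i\in\partial g(x_i)$. Monotonicity of $\partial g$, (1.1) and Proposition 1.1(1) give
$$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge\epsilon\langle j_1-j_2,x_1-x_2\rangle\ge\epsilon K_M\|x_1-x_2\|^q .$$
This yields (3.3), which proves both (7) and the last assertion.

(7)⇒(8)⇒(1). The same computation with $g=0$ shows that $J^*$ is Hölder of order $1/(q-1)$ on bounded sets. Apply Proposition 2.1(4).

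(9)⇒(3) is Lemma 3.1(2).

(3)⇒(9). Keep the representation above. For $x^*\in N$ and $x=\pi_\lambda(x^*)$, choose $j\in Jx$ with $x^*-\epsilon j\in\partial g(x)$. For $y\in S\cap W$,
$$\phi(y)\ge g(y)+\epsilon h(y)\ge\phi(x)+\langle x^*,y-x\rangle+\tfrac\epsilon2V(j,y),$$
which is (3.2) for these $y$.

Condition (2) holds, so by Proposition 2.1(3) the function $E(x_0^*,\cdot)$ is bounded away from zero on $S\setminus W$. By admissibility, $E(x_0^*,y)\ge2a'(1+\|y\|^2)$ there, for some $a'>0$. For $x^*$ near $x_0^*$ we have
$$|E(x^*,y)-E(x_0^*,y)|\le C\|x^*-x_0^*\|(1+\|y\|)\qquad\forall y\in\operatorname{dom}f.$$
After shrinking $N$, we get $E(x^*,y)\ge a'(1+\|y\|^2)$ on $S\setminus W$. Since $V(j,y)\le(M+\|y\|)^2$, (3.2) holds on all of $S$ with a smaller $\epsilon$ that does not depend on $x^*\in N$. □

**Example 3.1.**

1) *The exponent is optimal.* For $S=X=\ell^q$ and $f=0$ we have $\pi_\lambda=J^*$. The second coordinate of $J^*(1,t,0,\dots)$ is asymptotic to $t^{1/(q-1)}$ as $t\downarrow0$.

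2) *The bound (2.1) is sharp for the circle.* Let $f=0$, let $S$ be the Euclidean unit circle, and let $\|x_0^*\|=\delta\in(0,1)$. Take $L=0$ and $r=\infty$. As $W$ shrinks, $R\to1-\delta$. So (3.3) bounds the Lipschitz modulus of $x^*\mapsto x^*/\|x^*\|$ at $x_0^*$ by $1/\delta$, which is its exact value.

3) *The exceptional values and separability are needed.* In a Hilbert space, consider segments $I_\lambda=\{z_\lambda+ud_\lambda:|u|\le\sqrt\lambda\}$, $\lambda\in\Lambda$, with $\|d_\lambda\|=1$. Suppose that $\operatorname{dist}(I_\lambda,I_\mu)\ge1+\sqrt\lambda$ for $\mu\ne\lambda$. On their union $S$, which is closed, put
$$f(z_\lambda+ud_\lambda)=u^4-\frac{u^2}{2\lambda}\ge-\frac12 .$$
For $x^*$ near $z_\lambda$, the minimum of $G_\lambda(x^*,\cdot)$ is attained only on $I_\lambda$, and
$$\pi_\lambda(x^*)=z_\lambda+\Big(\frac{\langle x^*-z_\lambda,d_\lambda\rangle}{4\lambda}\Big)^{1/3}d_\lambda .$$
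So (4)⇒(7) fails for every $\lambda\in\Lambda$. In $\mathbb R$, any countable $\Lambda\subset(0,\infty)$ can be used. In the nonseparable space $\ell^2((0,\infty))$ we can use $\Lambda=(0,\infty)$, the standard basis $(d_\lambda)$ and $z_\lambda=(1+2\sqrt\lambda)d_\lambda$. A single segment shows that $r=\lambda$ cannot be allowed in $(H_\lambda)$.

4) *Single-valuedness alone is not enough.* Bardamov and Skvortsov [4] have constructed a nonconvex Chebyshev set in $\ell^2$. By [2], its metric projection is discontinuous.

We next find an explicit set on which the conditions of Theorem 3.1 hold for prox-regular data. For the rest of this section the norm of $X$ is also Fréchet smooth, so that $J$ is single-valued and continuous.

**Definition 3.1** ([7, 8]). The set $S$ is *uniformly $V$-prox-regular* with constant $r_2\in(0,\infty)$ if $x\in\pi_S(Jx+r_2n/\|n\|)$ for all $x\in S$ and all nonzero $n\in N^\pi(S;x)$. Equivalently,
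$$\langle n,y-x\rangle\le\frac{\|n\|}{2r_2}V(Jx,y)\qquad\forall x,y\in S,\ n\in N^\pi(S;x).\tag{3.4}$$

The following two lemmas replace the $V$-proximal sum rule used in [7].

**Lemma 3.2.** *If $S$ satisfies (3.4), then $N^F(S;x)\subset N^\pi(S;x)$ for every $x\in S$.*

*Proof.* We use the notation of Section 2 with $f=0$. The envelope attains its minimum at $Jx$. By Proposition 2.1(1) and (3), points $z\in\pi_S(x^*)$ tend to $x$ as $x^*\to Jx$. Hence there is $\delta>0$ such that $\|x^*-Jz\|\le r_2/2$ whenever $x^*\in B(Jx,2\delta)$ and $z\in\pi_S(x^*)$. By (3.1), $x^*-Jz\in N^\pi(S;z)$, and then (3.4) shows that $(x^*,z)$ has growth $\frac12$. By Lemma 3.1, $B(Jx,2\delta)$ contains no singular point.

Choose $\eta>0$ with $J(B(x,2\eta))\subset B(Jx,\delta)$, and put $w=\bar\phi-h\ge0$. We claim that
$$\delta\operatorname{dist}(m,S)\le w(m)\qquad\forall m\in B(x,\eta).\tag{3.5}$$
If this fails at $m$, Ekeland's principle gives a point $m'$ with $\|m'-m\|<\operatorname{dist}(m,S)<\eta$ that minimizes $w+\delta\|\cdot-m'\|$. Since $h$ is convex, $m'$ also minimizes $\bar\phi-Jm'+\delta\|\cdot-m'\|$. So some $u^*\in\partial\bar\phi(m')$ satisfies $\|u^*-Jm'\|\le\delta$. Then $u^*\in B(Jx,2\delta)$ and $m'\in\partial\Phi(u^*)=\pi_S(u^*)\subset S$, a contradiction.

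Now let $y\in S$ and $m_s=x+s(y-x)$, $0<s<1$. By convexity,
$$w(m_s)\le(1-s)h(x)+sh(y)-h(m_s)\le\tfrac s2V(Jx,y).$$
For small $s$, (3.5) gives $z_s\in S$ with $\|z_s-m_s\|\le\frac s{2\delta}V(Jx,y)+s^2$. If $n\in N^F(S;x)$, then $\langle n,z_s-x\rangle\le o(s)$. Dividing by $s$ and letting $s\to0$ yields $\langle n,y-x\rangle\le\frac{\|n\|}{2\delta}V(Jx,y)$. □

**Lemma 3.3.** *Let $S$ satisfy (3.4), and let $f$ be l.s.c. and $(L,r_1)$-supported on $S$. Let $D(x)$ be the set of $v\in L\mathbb B_*$ satisfying (1.2) with $A=S$ and $r=r_1$. Then $x\in\pi_\lambda(x^*)$ implies*
$$x^*-Jx\in\lambda D(x)+N^\pi(S;x).$$

*Proof.* By (1.2), (3.4) and the lower semicontinuity of $f$, the graphs of $D$ and $N^\pi(S;\cdot)$ are sequentially closed for norm convergence in $S$ and weak convergence in $X^*$. The set $D(x)$ is nonempty, convex and weakly compact, and $N^\pi(S;x)$ is a closed convex cone. If the conclusion fails, separation gives $d\in X$ with
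$$\langle n,d\rangle\le0\quad\forall n\in N^\pi(S;x),\qquad\langle\lambda v+Jx-x^*,d\rangle<0\quad\forall v\in D(x).\tag{3.6}$$

Let $t_i\downarrow0$. In a uniformly convex space, the points having a nearest point in a given nonempty closed set are dense [16]. Choose $m_i$ with $\|m_i-x-t_id\|\le t_i^2$ that has a nearest point $z_i\in S$. Then $\|z_i-x\|=O(t_i)$, so by (1.1)
$$V(Jz_i,x)\le2\langle Jz_i-Jx,z_i-x\rangle=o(t_i).$$
Put $n_i=J(m_i-z_i)/\|m_i-z_i\|$, with $n_i=0$ if $m_i=z_i$. Fréchet smoothness gives $n_i\in N^F(S;z_i)$, so $n_i\in N^\pi(S;z_i)$ by Lemma 3.2. Pick $v_i\in D(z_i)$. Along a subsequence, $n_i\rightharpoonup n\in N^\pi(S;x)$ and $v_i\rightharpoonup v\in D(x)$. By (3.4),
$$\|m_i-z_i\|=\langle n_i,m_i-x\rangle+\langle n_i,x-z_i\rangle\le t_i\langle n_i,d\rangle+o(t_i).$$
Since $\langle n,d\rangle\le0$, we conclude that $(z_i-x)/t_i\to d$.

Finally, the minimality of $x$, inequality (1.2) at $z_i$ and the convexity of $h$ give
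$$0\le(\phi-x^*)(z_i)-(\phi-x^*)(x)\le\langle\lambda v_i+Jz_i-x^*,z_i-x\rangle+\tfrac\lambda{2r_1}V(Jz_i,x).$$
Dividing by $t_i$ and passing to the limit contradicts (3.6). □

**Theorem 3.2.** *Let $X$ be $q$-uniformly convex with Fréchet smooth norm. Assume that:*

- *$S$ is closed and uniformly $V$-prox-regular with constant $r_2$;*
- *$f$ is l.s.c. and $(L,r_1)$-supported on $S$;*
- *$\lambda>0$ and $\rho:=r_2(1-\lambda/r_1)-\lambda L>0$.*

*For $0\le s<\rho$ put*
$$T_s=\{x^*\in X^*:\|x^*-Jx\|\le s\text{ for some }x\in\pi_\lambda(x^*)\},\qquad T=\bigcup_{0\le s<\rho}T_s .$$

1) *The set $T$ is open, and conditions (1)–(9) hold on it. For $\alpha>0$ and $x_1^*,x_2^*\in T_s\cap\alpha\mathbb B_*$,*
$$\|\pi_\lambda(x_1^*)-\pi_\lambda(x_2^*)\|\le\Big(\frac{r_2\,\|x_1^*-x_2^*\|}{(\rho-s)K_{\alpha+s}}\Big)^{\frac1{q-1}}.\tag{3.7}$$
2) *A point $x^*$ belongs to $T_s$ whenever there is $\tau>e_\lambda(x^*)$ such that*
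$$y\in S,\ G_\lambda(x^*,y)<\tau\ \Longrightarrow\ \|x^*-Jy\|\le s.\tag{3.8}$$
3) *If $X$ is a Hilbert space and $\beta=\inf_Sf$ is finite, then $T$ contains $\{e_\lambda<\beta+\rho^2/(2\lambda)\}$.*

*Proof.* Since $\lambda<r_1$, condition $(H_\lambda)$ holds, and (1.2) at any one point shows that $\lambda$ is admissible.

**Step 1. Growth.** Let $x\in\pi_\lambda(x^*)$ with $\|x^*-Jx\|\le s$. By Lemma 3.3, $x^*-Jx=\lambda v+n$ with $v\in D(x)$ and $n\in N^\pi(S;x)$. In particular $\|n\|\le s+\lambda L$. Substituting (1.2) and (3.4) into (3.1) gives
$$E(x^*,y)\ge\frac12\Big(1-\frac\lambda{r_1}-\frac{s+\lambda L}{r_2}\Big)V(Jx,y)=\frac{\rho-s}{2r_2}V(Jx,y)\qquad\forall y\in S.\tag{3.9}$$
Hence $\pi_\lambda(x^*)=\{x\}$, and Lemma 3.1(1) gives (3.7).

**Step 2. Existence.** Assume (3.8) and fix $s'\in(s,\rho)$. Choose $x_i^*\to x^*$ and $x_i\in\pi_\lambda(x_i^*)$. Since $E(x^*,x_i)\to0$, we eventually have $\|x^*-Jx_i\|\le s$ and $x_i^*\in T_{s'}$. By (3.7), $x_i$ converges to some $x$. Then $x\in\pi_\lambda(x^*)$ and $\|x^*-Jx\|\le s$, which proves 2). For 3), take $\tau=\beta+s^2/(2\lambda)$ with $s$ close to $\rho$.

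**Step 3. Openness.** Let $x^*\in T_s$ and $s<s'<s''<\rho$. By (3.9), every minimizing sequence of $G_\lambda(x^*,\cdot)$ converges to $\pi_\lambda(x^*)$. As $J$ is continuous, (3.8) holds at $x^*$ with $s'$ and some $\tau>e_\lambda(x^*)$. Fix $\tau'\in(e_\lambda(x^*),\tau)$. By Proposition 2.1(1), for $u^*$ near $x^*$ we have $e_\lambda(u^*)<\tau'$, and $G_\lambda(u^*,y)<\tau'$ implies $G_\lambda(x^*,y)<\tau$. So (3.8) holds at $u^*$ with $s''$ and $\tau'$, and $u^*\in T$. Thus $T$ is open, and Theorem 3.1 applies to it. □

In Euclidean space, an inequality of the type (3.9) was proved by Davis, Drusvyatskiy and Shi [9, Lemma 3.3] for $\lambda(1/r_1+3L/r_2)<1$.

**Remark 3.1.** Theorem 3.2 contains [7, Theorem 3.3]. There, $f$ is $L$-Lipschitz on a closed ball $A$ around each $x\in S$, and (1.2) is assumed on $S$, with $r=r_1$, for every limiting $V$-proximal subgradient $v$. We check that one such $v$ lies in $L\mathbb B_*$.

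Take $\mu_i\downarrow0$, $x_i^*\to Jx$ and $z_i\in\pi_A^{f,\mu_i}(x_i^*)$. Then $V(x_i^*,z_i)\to0$, so $z_i\to x$. For large $i$, (3.1) shows that $(x_i^*-Jz_i)/\mu_i$ is a $V$-proximal subgradient of $f$ at $z_i$, and its norm is at most $L$. Any weak subsequential limit is the required $v$.

The restriction $\lambda<\min\{r_2/(8L),r_1/2\}$ gives $\rho>3r_2/8$. The bounds on the level and the radius in [7], inserted into the estimate in Step 1 of the proof there, give (3.8) with $s=r_2/8$. So the domain in [7] is a bounded subset of $T_{r_2/8}$.

**Example 3.2.** Fix $L,r_1,r_2,\lambda,\eta>0$, and let $\rho$ be given by the same formula, now of either sign. We construct data in the Euclidean plane that satisfy the first two assumptions of Theorem 3.2, and a point $x^*$ with at least two projections, such that
$$e_\lambda(x^*)<\inf_Sf+\frac{\max(\rho,0)^2}{2\lambda}+\eta.\tag{3.10}$$
Thus the level in Theorem 3.2(3) cannot be raised. When $\rho\le0$, no level above $\inf_Sf$ can be guaranteed in terms of $L,r_1,r_2,\lambda$.

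Let $S$ be the circle of radius $r_2$ about the origin. Let $d_1,\dots,d_m$ be the vertices of a regular polygon inscribed in the unit circle, with $m$ even. For $0<\ell<L$ put $\sigma=\ell+r_2/r_1$ and
$$f(y)=\sigma\max_i\langle d_i,y\rangle-\frac{\|y\|^2}{2r_1}.$$
At $y\in S$, an index $i$ attaining the maximum gives the slope $v=\sigma d_i-y/r_1$ in (1.2), and $\|v\|\le\ell+\pi r_2/(mr_1)$. So $f$ is $(L,r_1)$-supported on $S$ for large $m$.

Take $x^*=td_1$ with $0<t<\lambda\sigma$. Up to a constant, $\lambda G_\lambda(x^*,y)$ equals $\lambda\sigma\max_i\langle d_i,y\rangle-t\langle d_1,y\rangle$ on $S$. This function has a strict local maximum at $r_2d_1$ and a larger value at $-r_2d_1$. No minimizer lies on the axis $\mathbb Rd_1$, so by symmetry there are at least two. Moreover,
$$e_\lambda(x^*)\le G_\lambda(x^*,r_2d_1)=\inf_Sf+\sigma r_2\Big(1-\cos\frac\pi m\Big)+\frac{(r_2-t)^2}{2\lambda}.$$
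The infimum of $|r_2-t|$ over the allowed $t$ is $\max\{0,\rho+\lambda(L-\ell)\}$. Choosing $\ell$ near $L$, then $m$ large, and then $t$ suitably, we obtain (3.10).

## 4. Conclusions

In a $q$-uniformly convex space, a generalized $(f,\lambda)$-projection that is single-valued and continuous on an open set is locally Hölder of order $1/(q-1)$ there, provided that $\lambda$ is regular. Every admissible $\lambda$ satisfying $(H_\lambda)$ is regular, and in separable spaces so are all but countably many admissible $\lambda$. Neither smoothness of the norm nor prox-regularity of the set is assumed for this.

For the prox-regular data of Theorem 3.2 and a Fréchet smooth norm, the uniform estimate (3.7) holds whenever $\lambda(1/r_1+L/r_2)<1$. The optimality of this range and of the corresponding level was shown in the Euclidean plane; we do not claim it for each individual norm.
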